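\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\balance}{\textsf{Balance}}

\title{A short proof of the fluid limit of Balance\\ on the stochastic block model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cherifa, Calauz\`enes and Perchet studied the \balance{} algorithm for online matching in the sparse stochastic block model. Their main theorem says that the normalized matching sizes follow the unique solution of a differential inclusion, with an error of order $N^{-1/4}$. Its proof relies on the theory of Markov chains with discontinuous drift. We give an elementary proof based on one observation: up to a constant number of nodes, the algorithm is either ahead of the limit in every class or behind it in every class, and in both cases the drift reduces the gap. The only probabilistic tool is the Azuma--Hoeffding inequality, applied to one scalar martingale. The argument improves the error to $N^{-1/2}$, with Gaussian tails, and describes the limit by a single scalar ODE.
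\end{abstract}

\section*{Introduction}

In online bipartite matching, requests arrive one at a time, and each must be assigned at once to a free compatible resource or be lost. Ad allocation is the standard example. When resources and requests fall into groups with different affinities, a natural model of the compatibility graph is the stochastic block model (SBM).

Cherifa, Calauz\`enes and Perchet~\cite{ccp} analyze the following policy in the sparse SBM: offer each request to the class of resources that is most likely to contain a free neighbor of it. They call it \textsf{Ex-ante Balance}, which we shorten to \balance{}. The selected class is a discontinuous function of the state, so the large-scale dynamics are given by a differential inclusion. Their main result \cite[Theorem~2]{ccp} bounds the distance between the algorithm and the solution of this inclusion. The proof goes through growth, semicontinuity and one-sided Lipschitz conditions, and then invokes the existence theory for inclusions and two approximation theorems of Gast and Gaujal~\cite{gg}.

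We replace these tools by monotonicity. Call \emph{level} the best matching probability over all classes. Both the algorithm and its limit fill each class until its matching probability has dropped to the current level. Whichever of the two has the lower level has therefore matched more nodes in every class, up to rounding. It is also the slower of the two, because the level is the rate at which the matching grows. Hence only the noise can separate them.

This gives two results.
\begin{itemize}
\item \textbf{Convergence.} \balance{} stays within $O(N^{-1/2})$ of the solution of the inclusion (Theorem~\ref{thm:main}). We also recover the inequality of \cite[Theorem~2]{ccp} with its own constants (Corollary~\ref{cor:ccp}). That inequality can fail when $N$ is small compared with the fixed parameters of the model, so we give an explicit threshold for it.
\item \textbf{The limit.} The inclusion has exactly one solution, given by a formula that needs no decomposition into phases (Theorem~\ref{thm:limit}).
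\end{itemize}
The other policies of~\cite{ccp} (myopic, ex-post and explore-then-commit) are not considered here.

\subsection*{Related works}

The worst-case study of online matching goes back to Karp, Vazirani and Vazirani~\cite{kvv}. On random graphs, the usual tool is the differential equation method~\cite{wormald}, which asks for a Lipschitz drift. Greedy matching on sparse Erd\H{o}s--R\'enyi graphs is analyzed in~\cite{mj}, and several online heuristics on the sparse SBM in~\cite{bcss}. The closest work is~\cite{ccp}, which contains the only earlier proof of the theorem that we know of. The observation that \balance{} equalizes the matching probabilities is theirs, as is the idea of inverting a sum of inverse functions to compute the limit. They use equalization to solve the inclusion once convergence is established. We use it to prove convergence and uniqueness as well.

The other ideas also have precedents. \balance{} is the greedy policy of a bandit whose arms decay with use, as in~\cite{hkr}, except that here an arm decays only after a success. Reducing a balanced system to its total load is known in queueing as state space collapse. Sharifnassab, Tsitsiklis and Golestani~\cite{stg} bound the distance between Max-Weight queues and their fluid limit by a multiple of the cumulative noise. Our Lemma~\ref{lem:path} has the same form, but their theorem concerns a piecewise constant drift and we do not use it. Finally, looking back to the last time a process was on the other side of a threshold is a classical device, both for queues~\cite{loynes} and in the critical interval method for self-correcting random processes~\cite{bfl}.

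\section{Model}

We keep the setting of~\cite{ccp}. There are $N$ offline nodes, of which $Nb_c$ belong to class $c\in[C]$. If the offline classes are random, we condition on them. There are $T=\alpha N$ online nodes, whose classes in $[D]$ are independent with law $\nu$. Given the classes, edges are independent, and an offline node of class $c$ is adjacent to an online node of class $d$ with probability $a_{c,d}/N$. Here $0\le a_{c,d}\le a$ for a fixed constant $a\in(0,N)$.

Let $M_c(t)$ be the number of matched nodes of class $c$ after $t$ arrivals, so that $M_c(0)=0$. For real $x$, set
\[
H_c(x)=\sum_{d=1}^D\nu(d)\Bigl(1-\bigl(1-\tfrac{a_{c,d}}{N}\bigr)^{Nb_c-x}\Bigr),
\qquad
f_c(x)=\sum_{d=1}^D\nu(d)\bigl(1-e^{-a_{c,d}(b_c-x)}\bigr).
\]
Given the past, arrival $t+1$ has a free neighbor in class $c$ with probability $H_c(M_c(t))$. Both functions are continuous, nonincreasing and at most $1$. Moreover $f_c(b_c)=0$, and $f_c$ is either strictly decreasing or identically zero. We write $e_1,\dots,e_C$ for the standard basis of $\mathbb R^C$, and $x_+=\max(x,0)$.

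\section{Known compatibility probabilities}

\subsection{A warm-up: one class}

We start with an informal look at the case $C=1$. The matching grows at expected rate $H_1(M_1)\approx f_1(M_1/N)$, and the limit solves $\dot m_1=f_1(m_1)$. As $f_1$ is nonincreasing, the gap $M_1(t)-Nm_1(t/N)$ drifts downwards while it is positive and upwards while it is negative. The gap is thus at most the noise accumulated since it last changed sign, which is of order $\sqrt T$. With several classes, we show that the same reasoning applies to the sum of the gaps.

\subsection{Balance}

At arrival $t+1$, \balance{} selects a class in $\argmax_c H_c(M_c(t))$. It matches the new node to a uniformly chosen free neighbor in that class, if there is one. Ties may be broken by any rule that does not look at the new node or at later ones. The associated differential inclusion is
\begin{equation}\label{eq:di}
\dot m\in F(m):=\operatorname{conv}\Bigl\{f_c(m_c)\,e_c\;:\;c\in\argmax_{k\in[C]}f_k(m_k)\Bigr\},\qquad m(0)=0 .
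\end{equation}
A solution is an absolutely continuous map $m:[0,\alpha]\to\mathbb R^C$ that starts at $0$ and satisfies the inclusion almost everywhere.

\begin{theorem}\label{thm:main}
The inclusion~\eqref{eq:di} has a unique solution $m$. For every $\rho\in(0,1)$, with probability at least $1-\rho$, simultaneously for all $t\in[T]$ and $c\in[C]$,
\[
\Bigl|\frac{M_c(t)}N-m_c(t/N)\Bigr|\le\sqrt{\frac{2\alpha\ln(2/\rho)}{N}}+\frac{C+a+1}{N}.
\]
\end{theorem}

\paragraph{To describe the limit,} let $U_c=f_c(0)$ and $U=\max_cU_c$. For a level $u\in[0,U]$, the mass that must be matched in class $c$ to bring it down to that level is
\[
g_c(u)=\min\{x\ge0:f_c(x)\le u\}.
\]
It equals $f_c^{-1}(u)$ if $u<U_c$, and $0$ otherwise. So $g_c$ is continuous and nonincreasing, and it is strictly decreasing when $U_c=U$. The sum $G=\sum_cg_c$ is therefore a decreasing homeomorphism from $[0,U]$ onto $[0,G(0)]$. Let $\Phi$ be its inverse, extended to $\mathbb R$ by the value $U$ on the left and $0$ on the right.

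\begin{theorem}\label{thm:limit}
The ODE $\dot y=\Phi(y)$, $y(0)=0$, has a unique solution on $[0,\alpha]$, and the unique solution of~\eqref{eq:di} is
\[
m_c(s)=g_c\bigl(\Phi(y(s))\bigr),\qquad c\in[C].
\]
\end{theorem}

The phases in \cite[Theorem~3]{ccp} are the time intervals during which $\Phi(y)$ lies between two consecutive values of $U_c$.

\paragraph{To recover the original inequality,} recall its constants: $L=\max_c\sum_da_{c,d}\nu(d)$, $\delta_c=\frac1{eN}\sum_da_{c,d}\nu(d)$, $K_\alpha=(\gamma\alpha+\epsilon)e^{\gamma\alpha}/\gamma$, and
\[
A_{\alpha,c}=U_c\bigl(U_c^2+\tfrac{14}3U_c+2K_\alpha\bigr),\quad
B_{\alpha,c}=2U_c^2+4L\delta_c+12K_\alpha,\quad
C_{\alpha,c}=2U_c^2+4L\epsilon+8K_\alpha .
\]
Here $\gamma$ is a growth constant, called $c$ in~\cite{ccp}. The statement also involves an unspecified constant $b$, which in~\cite{ccp} bounds the second moment of the noise. We allow any positive values for both.

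\begin{corollary}[Theorem~2 of~\cite{ccp}]\label{cor:ccp}
Let $b,\gamma>0$, and suppose that
\begin{equation}\label{eq:cond}
4bN\min(\alpha^3,\alpha^5)\ge(a+3)^4 .
\end{equation}
For every $\epsilon>0$, with probability at least $1-\frac{b\alpha}{N\epsilon^2}$, simultaneously for all $t\in[T]$ and $c\in[C]$,
\begin{equation}\label{eq:ccp}
\Bigl|\frac{M_c(t)}N-m_c(t/N)\Bigr|\le\min\Bigl(\alpha,\frac{e^{L\alpha}}{\sqrt{2L}}\Bigr)\sqrt{A_{\alpha,c}/N+\delta_cB_{\alpha,c}+\epsilon C_{\alpha,c}} .
\end{equation}
\end{corollary}

Condition~\eqref{eq:cond} holds for every $N$ if the constant $b$ is chosen in terms of the fixed parameters $a$ and $\alpha$. It also holds for any prescribed $b$, such as $1$ or $1/4$, as soon as $N$ is large. No such condition is stated in~\cite{ccp}, but for a prescribed $b$ one is needed, and it has to involve both $\alpha$ and $a$ (Appendix~\ref{app:remarks}).

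\section{Conclusion}

Although the drift of \balance{} is discontinuous, its state is determined up to rounding by one nonincreasing quantity, the level. Comparing the levels of the algorithm and of its limit gives the fluid approximation directly, with an error of order $N^{-1/2}$. The argument requires the class to be selected before the arrival is observed. A policy that looks at the arrival need not keep the classes at a common level, and would call for a different comparison.

\appendix

\section{The differential inclusion}

We use one fact from calculus, which we call the \emph{barrier principle}. If $h$ is absolutely continuous, $h(0)\le x$, and $\dot h\le0$ almost everywhere on $\{h>x\}$, then $h\le x$ throughout. Indeed, if $h(s)>x$, integrating $\dot h$ from the last time before $s$ at which $h=x$ gives a contradiction.

\subsection{Solutions are determined by their level}

\begin{lemma}\label{lem:fluid}
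Let $m$ solve~\eqref{eq:di}, and let $\lambda(s)=\max_cf_c(m_c(s))$. Each $m_c$ is nondecreasing with values in $[0,b_c]$, the level $\lambda$ is nonincreasing with values in $[0,U]$, and
\[
\sum_cm_c(s)=\int_0^s\lambda(r)\,dr,\qquad m_c(s)=g_c(\lambda(s)).
\]
\end{lemma}

\begin{proof}
At almost every time, $\dot m_c=w_cf_c(m_c)$ for a probability vector $w$ supported on the classes with $f_c(m_c)=\lambda$. Since $f_c\le0$ on $[b_c,\infty)$, the barrier principle gives $m_c\le b_c$, so $f_c(m_c)\ge0$. Thus $\dot m_c\ge0$ and $\sum_c\dot m_c=\lambda$, which proves all claims but the last.

Fix $s$ and let $x=g_c(\lambda(s))$. By the definition of $g_c$, we have $m_c(s)\ge x$. If $r\le s$ and $m_c(r)>x$, then either $f_c\equiv0$ or $f_c(m_c(r))<f_c(x)\le\lambda(s)\le\lambda(r)$. In both cases $\dot m_c(r)=0$ for almost every such $r$. The barrier principle gives $m_c(s)\le x$.
\end{proof}

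\subsection{Proof of Theorem~\ref{thm:limit}}

\begin{proof}
The function $\Phi$ is continuous and bounded, so the ODE has a solution $y$ by Peano's theorem. It is unique because $\Phi$ is nonincreasing, which makes the squared difference of two solutions nonincreasing. It is nondecreasing and $1$-Lipschitz, and it stays in $[0,G(0)]$ by the barrier principle.

\emph{Uniqueness.} If $m$ solves~\eqref{eq:di}, Lemma~\ref{lem:fluid} gives $\sum_cm_c=G(\lambda)$, that is, $\lambda=\Phi(\sum_cm_c)$. Hence $\sum_cm_c$ solves the ODE and equals $y$. Then $m_c=g_c(\lambda)=g_c(\Phi(y))$.

\emph{Existence.} The functions $m_c=g_c(\Phi(y))$ start at $0$, are nondecreasing, and sum to $y$. So they are $1$-Lipschitz, and almost everywhere $\dot m$ is a nonnegative vector of sum $\Phi(y)$. Since $f_c(m_c)=\min(U_c,\Phi(y))$, we have $\max_cf_c(m_c)=\Phi(y)$. A class that misses this maximum at time $s$ satisfies $U_c<\Phi(y)$ near $s$, so $m_c$ vanishes near $s$. Thus $\dot m$ is supported on the maximizing classes, and $\dot m\in F(m)$.
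\end{proof}

\section{Balance algorithm}

\subsection{Proof of Theorem~\ref{thm:main}}

Theorem~\ref{thm:limit} provides the unique solution $m$. Let $\lambda$ be its level. Three steps remain:
\begin{itemize}
\item comparing the two levels bounds the gaps of all classes from the same side;
\item as a result, on every sample path, the gaps are controlled by one martingale;
\item this martingale is of order $\sqrt T$.
\end{itemize}
For $t\in\{0,\dots,T\}$, define the two levels and the gaps by
\[
p_t=\max_cH_c(M_c(t)),\qquad\lambda_t=\lambda(t/N),\qquad
\Delta_c(t)=M_c(t)-Nm_c(t/N),\qquad\Delta(t)=\sum_c\Delta_c(t).
\]
Both levels are nonincreasing and lie in $[0,1]$. When a class received its latest match, it attained the maximum that defines $p$. Hence
\begin{equation}\label{eq:last}
M_c(t)>0\quad\Longrightarrow\quad H_c(M_c(t)-1)\ge p_t .
\end{equation}
We measure the noise by
\[
W_t=\sum_cM_c(t)-\sum_{j=0}^{t-1}p_j,\qquad\omega=2\max_{t\le T}|W_t| .
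\]

The first lemma says that $H_c$ and $f_c$ differ by a shift of at most $ab_c$ nodes.

\begin{lemma}\label{lem:shift}
For $0\le x\le Nb_c$, we have $H_c(x+ab_c)\le f_c(x/N)\le H_c(x)$.
\end{lemma}

\begin{proof}
Let $q=a_{c,d}/N\in[0,1)$ and $n=Nb_c-x\ge0$, so that $qn\le ab_c$. From $1-q\le e^{-q}\le(1-q)^{1-q}$ we get $(1-q)^n\le e^{-qn}\le(1-q)^{n-ab_c}$. Now average over $d$.
\end{proof}

The next lemma is the key observation.

\begin{lemma}\label{lem:sign}
\textup{(i)} If $p_t\le\lambda_t$, then $\Delta_c(t)\ge0$ for every $c$.

\noindent\textup{(ii)} If $p_t>\lambda_t$, then $\sum_c\Delta_c(t)_+\le a+\#\{c:M_c(t)>0\}$.
\end{lemma}

\begin{proof}
Write $M_c=M_c(t)$ and $m_c=m_c(t/N)$.

(i) By Lemma~\ref{lem:shift}, $f_c(M_c/N)\le H_c(M_c)\le p_t\le\lambda_t$. Hence $M_c/N\ge g_c(\lambda_t)$, which equals $m_c$ by Lemma~\ref{lem:fluid}.

(ii) If $M_c=0$, then $\Delta_c(t)\le0$. Otherwise, \eqref{eq:last} and Lemma~\ref{lem:shift} give
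\[
H_c(M_c-1)\ge p_t>\lambda_t\ge f_c(m_c)\ge H_c(Nm_c+ab_c),
\]
so $\Delta_c(t)<1+ab_c$. Sum over these classes and use $\sum_cb_c=1$.
\end{proof}

The total gap is therefore pushed up when it is negative, and down when it exceeds $C+a$. We turn this into a bound on each path.

\begin{lemma}\label{lem:path}
Let $t\le T$ and $R\ge0$. Suppose that $\sum_c\Delta_c(j)_+\le R$ for every $j\le t$ with $p_j>\lambda_j$. Then $|\Delta_c(t)|\le R+\omega+1$ for every $c$.
\end{lemma}

\begin{proof}
For $r<t$, Lemma~\ref{lem:fluid} gives
\[
\Delta(t)-\Delta(r)=W_t-W_r+\sum_{r\le j<t}p_j-N\int_{r/N}^{t/N}\lambda(s)\,ds .
\]
As $\lambda$ is nonincreasing, $N\int_{r/N}^{t/N}\lambda$ lies between $\sum_{r<j\le t}\lambda_j$ and $\sum_{r\le j<t}\lambda_j$. Since $p_r,\lambda_r,\lambda_t\in[0,1]$, we obtain
\begin{equation}\label{eq:incr}
\Bigl|\Delta(t)-\Delta(r)-\sum_{r<j<t}(p_j-\lambda_j)\Bigr|\le\omega+1 .
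\end{equation}
Recall that $\Delta(0)=0$. If $\Delta(t)>R$, take the last $r<t$ with $\Delta(r)\le R$. By the hypothesis, no term of the sum in~\eqref{eq:incr} is positive. If $\Delta(t)<0$, take the last $r<t$ with $\Delta(r)\ge0$. By Lemma~\ref{lem:sign}(i), every term of the sum is positive. In all cases,
\[
-\omega-1\le\Delta(t)\le R+\omega+1 .
\]
Finally, if $p_t\le\lambda_t$, then $0\le\Delta_c(t)\le\Delta(t)$ by Lemma~\ref{lem:sign}(i). If $p_t>\lambda_t$, then $\Delta(t)-R\le\Delta_c(t)\le R$ by the hypothesis.
\end{proof}

It remains to bound $\omega$. We use the maximal Azuma--Hoeffding inequality~\cite{hoeffding,mcdiarmid}: if $W$ is a martingale with $W_0=0$, and each increment lies in an interval of length $1$ determined by the past, then $\mathbb P(\max_{t\le T}|W_t|\ge x)\le2e^{-2x^2/T}$ for all $x>0$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given the past, arrival $t+1$ is matched with probability $p_t$. So $W$ is a martingale with $W_{t+1}-W_t\in\{-p_t,1-p_t\}$, and with probability at least $1-\rho$,
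\begin{equation}\label{eq:azuma}
\omega\le\sqrt{2T\ln(2/\rho)} .
\end{equation}
By Lemma~\ref{lem:sign}(ii), Lemma~\ref{lem:path} applies to every $t$ with $R=C+a$. Divide by $N$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:ccp}}

The bound~\eqref{eq:ccp} does not involve the number of classes. We first remove $C$ from our bound, and then compare the constants.

\begin{proof}
Let $\theta=\sqrt{a/T}$. Let $\sigma$ be the first time at which $\max(p_\sigma,\lambda_\sigma)<\theta$, or $\sigma=T$ if there is none. Suppose that $j<\sigma$ and $p_j>\lambda_j$. By the union bound and~\eqref{eq:last}, each class with $M_c(j)>0$ satisfies $ab_c\ge H_c(0)\ge p_j\ge\theta$, so there are at most $a/\theta=\sqrt{aT}$ such classes. Lemma~\ref{lem:path} thus applies to every $t<\sigma$ with $R=a+\sqrt{aT}$. One further step changes $\Delta_c$ by at most $1$. From time $\sigma$ on, the nondecreasing quantities $M_c$ and $Nm_c$ each grow by at most $\theta T+\omega$, because their sums over $c$ do. Altogether,
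\[
\max_{c,t}|\Delta_c(t)|\le2\omega+2\sqrt{aT}+a+2 .
\]

Now let $\rho=b\alpha/(N\epsilon^2)$, which we may assume is less than $1$. The inequality $\ln z\le z/e$ at $z=\sqrt{2/\rho}$ gives $2\ln(2/\rho)\le\frac94\rho^{-1/2}$. So on the event~\eqref{eq:azuma},
\[
\max_{c,t}|\Delta_c(t)|\le(5+2\sqrt a+a)\sqrt T\rho^{-1/4}\le2(a+3)\sqrt T\rho^{-1/4}.
\]
The fourth power of the left side of~\eqref{eq:ccp} is then at most $16(a+3)^4\alpha\epsilon^2/(bN)$. Since $e^{2L\alpha}\ge2L\alpha$ and $C_{\alpha,c}\ge8K_\alpha\ge8\alpha$, the fourth power of the right side is at least $64\alpha\epsilon^2\min(\alpha^3,\alpha^5)$. Condition~\eqref{eq:cond} says that the first quantity is at most the second.
\end{proof}

\subsection{Remarks on the original statement and proof}\label{app:remarks}

None of the proofs above depends on these remarks. In the first two, $b$ is fixed and $N\to\infty$. In both examples the constant $\gamma$ of~\cite{ccp} stays bounded away from $0$ and $\infty$.

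\paragraph{The threshold must involve $\alpha$.} Take $C=D=1$, $a_{1,1}=1$, $T=1$ and $\epsilon=N^{-1/2}$. Then $M_1(1)\in\{0,1\}$, while $Nm_1(1/N)\to1-1/e$. The left side of~\eqref{eq:ccp} is always at least $(1/e-o(1))/N$, and the right side is $O(N^{-5/4})$. So~\eqref{eq:ccp} surely fails, although $1-b\alpha/(N\epsilon^2)\to1$.

\paragraph{The threshold must involve $a$.} Fix a rational $\alpha<\min(1/12,1/(36b))$, and take $D=1$ and $\epsilon^2=2b\alpha/N$. Let class $1$ have $b_1=1/2$ and $a_{1,1}=6/5$. Let each remaining node form its own class, with $a_{c,1}=N/2$. For $c\ge2$ and large $N$, we have $H_c(0)=1/2>H_1(0)$, so $M_1(T)=0$. On the other hand, $f_1(x)>1-e^{-1/2}=f_c(0)$ for $x<1/12$. So the limit uses only class $1$, and $m_1(\alpha)>\alpha/3$. For $c=1$, the right side of~\eqref{eq:ccp} tends to $2\sqrt b\,\alpha^{3/2}<\alpha/3$. Again~\eqref{eq:ccp} surely fails, although $1-b\alpha/(N\epsilon^2)=1/2$.

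\paragraph{The one-sided Lipschitz condition.} In~\cite{ccp}, uniqueness and the rate are derived from the condition $\langle v-v',x-x'\rangle\le L\|x-x'\|^2$ for all $v\in F(x)$ and $v'\in F(x')$. This condition can fail for every constant $L$. Take $D=1$, $(b_1,b_2)=(2/3,1/3)$ and $(a_{1,1},a_{2,1})=(1,2)$. The two classes tie at $x=(2h,h)$ and at $x'=0$, so we may choose $v=f_1(2h)e_1$ and $v'=f_2(0)e_2$. As $h\downarrow0$, we get $\langle v-v',x-x'\rangle\sim(1-e^{-2/3})h$, whereas $\|x-x'\|^2=5h^2$. The proof given here does not use this condition.

\end{document}
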